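# A Sharp Order Barrier for Newton-like Methods of Homeier Type in Infinite-Dimensional Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We call a deterministic iteration a method of Homeier type if each step accesses the operator $F$ only through $m$ vectors $F'(z)^{-1}F(x_n)$. We prove that in every infinite-dimensional real Banach space no such method, even with memory, has order above $m+1$. For $m=2$ and infinite-dimensional Hilbert space we also find the constant. On analytic operators satisfying Smale's condition with small $\alpha$, Homeier's third-order method has the best possible worst-case error bound, up to a factor $1+O(\alpha)$ in its base. For every $m$ we construct a method that, in exact arithmetic, attains order $m+1$ under Smale's condition whenever $\alpha<3-2\sqrt2$, with an explicit error estimate.

**AMS subject classifications:** 65H10, 65J15, 65Y20

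**Key words:** Newton-like method, Homeier's method, lower bound, $\gamma$-condition, semilocal convergence, error estimate.

## 1. Introduction

Let $F$ be a nonlinear operator from an open subset of a real Banach space $X$ into a real Banach space $Y$, and consider the equation

$$F(x)=0. \tag{1.1}$$

The basic iteration for (1.1) is Newton's method $x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)$. Its semilocal theory goes back to Kantorovich [1]. Smale [2] gave a criterion in terms of a single number $\alpha$ computed at $x_0$. Wang & Han [3] found the best constant $3-2\sqrt2$, and Wang [4] treated the weaker $\gamma$-condition.

The order can be raised without a second evaluation of $F$. Homeier [5] studied the scalar form of the cubically convergent methods

$$x_{n+1}=x_n-\sum_r\omega_rF'\big(x_n-\tau_rF'(x_n)^{-1}F(x_n)\big)^{-1}F(x_n), \tag{1.2}$$

where $\sum\omega_r=1$ and $\sum\omega_r\tau_r=1/2$. They include the midpoint method [6] and

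$$\begin{cases}y_n=x_n-F'(x_n)^{-1}F(x_n),\\ x_{n+1}=x_n-\frac12\big[F'(x_n)^{-1}+F'(y_n)^{-1}\big]F(x_n),\end{cases} \tag{1.3}$$

which we call Homeier's method. Lin, Wu, Chen, Liu & Dai [7] considered (1.3) in Banach space under the $\gamma$-condition; see also Argyros [8]. All linear systems in one step of these methods have the same right-hand side. We ask how far the convergence can be improved when $m$ such systems are solved per step.

On the line, Jarratt [9] and Brent [10] reach order $2m$ with this information, so (1.3) is not optimal there. For systems, an explicit $m$-stage Runge-Kutta formula of order $p$, applied to $z'=-F'(z)^{-1}F(x_n)$, gives an iteration of order $p+1$, and conversely (cf. Suzuki [11]). By Butcher's barrier [12], these iterations have order at most $m$ when $m\geqslant5$. For arbitrary methods without memory, a recent theorem of Castro Marín [13] bounds the order by $2^m$.

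We show that in infinite dimensions the answer is exactly $m+1$, with or without memory. For $m=2$ in Hilbert space, we show that (1.3) has the optimal worst-case error constant under Smale's condition as $\alpha\to0$. The order $m+1$ is attained under Smale's condition by

$$\begin{cases}z_0=x_n,\qquad z_{i+1}=z_i-\dfrac1{N_n}F'(z_i)^{-1}F(x_n),\quad 0\leqslant i<m,\\[2mm] x_{n+1}=\displaystyle\sum_{j=0}^m\binom{N_n}{j}\Delta^jz_0,\end{cases} \tag{1.4}$$

where $\Delta$ is the forward difference and the integers $N_n$ grow quickly. For (1.4) we prove the majorising estimate $\|x_n-x^*\|\leqslant t^*-t_n$. The estimate of this form stated for (1.3) in Ref. [7] does not hold (cf. Example 3.2), and we do not use it.

Several of our tools have earlier sources. Choosing hidden directions in response to an algorithm is the technique of Nemirovsky & Yudin [14]; see Ref. [15] for recent oracle lower bounds for fixed points. Extrapolating short Euler steps is the idea of projective integration [16], and nearly coincident nodes appear in the formulas of Shanks [17]. As $N_n\to\infty$, the step (1.4) tends to a step of the Euler family, which uses higher derivatives and was analysed by Wang [18]. Tree expansions of Newton iterates appear in Ref. [19].

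Section 2 contains the lower bounds and the semilocal theorem. Section 3 gives examples, and Section 4 concludes.

## 2. Main Results

Let $\beta,\gamma>0$, and assume throughout that $\alpha=\beta\gamma\leqslant\alpha_0=3-2\sqrt2$. We write $S(x,r)$ for the open ball, and put

$$g(t)=\beta-t+\frac{\gamma t^2}{1-\gamma t},\qquad r_0=\Big(1-\frac1{\sqrt2}\Big)\frac1\gamma,\qquad \delta=\frac{\alpha_0-\alpha}{\gamma}.$$

The function $g$ decreases on $[0,r_0]$, with $g'(r_0)=0$ and $g(r_0)=-\delta$. Its smallest zero is

$$t^*=\frac{1+\alpha-\sqrt{(1+\alpha)^2-8\alpha}}{4\gamma}\leqslant\min\{2\beta,r_0\}.$$

**Definition 2.1** (cf. Ref. [2]). The operator $F$ satisfies *Smale's condition*, written $F\in\mathcal S(\beta,\gamma)$, if it is the sum of its Taylor series at $x_0$ on $S(x_0,1/\gamma)$, the inverse $F'(x_0)^{-1}$ exists, and

$$\|F'(x_0)^{-1}F(x_0)\|\leqslant\beta,\qquad \|F'(x_0)^{-1}F^{(k)}(x_0)\|\leqslant k!\,\gamma^{k-1},\quad k\geqslant2.$$

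For $t=\|x-x_0\|<r_0$, termwise differentiation and the Banach lemma give

$$\|F'(x_0)^{-1}F^{(k)}(x)\|\leqslant g^{(k)}(t)\quad(k\geqslant2),\qquad \|F'(x)^{-1}F'(x_0)\|\leqslant\frac1{|g'(t)|}. \tag{2.1}$$

The case $k=2$ is the $\gamma$-condition of Ref. [7], so our lower bounds also apply under that hypothesis. Every $F\in\mathcal S(\beta,\gamma)$ has exactly one zero $x^*$ in $\overline{S(x_0,t^*)}$ [3, 4]. At a point $x\in S(x_0,r_0)$ we use the expansion

$$G(u):=u-F'(x)^{-1}F(x+u)=b+\sum_{k\geqslant2}G_k(u,\dots,u), \tag{2.2}$$

where $b=-F'(x)^{-1}F(x)$ and $G_k=-F'(x)^{-1}F^{(k)}(x)/k!$.

**Definition 2.2.** A *method of Homeier type with $m$ solves* proceeds as follows. In step $n$ it successively chooses $m$ nodes $z\in S(x_0,r_0)$, and for each it receives the answer $-F'(z)^{-1}F(x_n)$. It then chooses $x_{n+1}\in S(x_0,r_0)$. Each choice is an arbitrary function of $x_0,\beta,\gamma$ and all previous answers, including those of earlier steps. The method has no other information about $F$.

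For the lower bounds we take $Y=X$ and $x_0=0$, and build operators from polynomial maps that reveal only one new coordinate per solve.

**Definition 2.3.** A *slow block* is a list $P_1,\dots,P_m$ of polynomials in $\xi=(\xi_0,\dots,\xi_{m-1})$, without constant or linear terms, that has the following property. If $0\leqslant r<m$ and $\xi_j=0$ for all $j\geqslant r$, then every solution $(w_0,\dots,w_m)$ of

$$w_j=\sum_{l=0}^{m-1}\frac{\partial P_j}{\partial\xi_l}(\xi)\,w_l,\qquad 1\leqslant j\leqslant m, \tag{2.3}$$

has $w_j=0$ for all $j>r$.

An *Auerbach system* is a sequence of unit vectors $e_j$ and unit functionals $e_j^*$ with $e_j^*(e_j)=1$ and $e_i^*(e_j)=0$ for $i\ne j$. In Hilbert space it is an orthonormal sequence. Given such a system and slow blocks $P^{(0)},P^{(1)},\dots$, put

$$F(x)=x-\beta e_0-\sum_{k\geqslant0}\sum_{j=1}^mP^{(k)}_j\big(e^*_{km}(x),\dots,e^*_{km+m-1}(x)\big)\,e_{km+j}. \tag{2.4}$$

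Thus the last output of each block is the first variable of the next.

**Lemma 2.1.** *Let $X$ be infinite-dimensional, and suppose the slow blocks are such that (2.4) belongs to $\mathcal S(\beta,\gamma)$ for every Auerbach system. Then for every method of Homeier type with $m$ solves there is an Auerbach system for which*

$$\|x_n-x^*\|\geqslant|e^*_{nm}(x^*)|,\qquad n\geqslant0.$$

*Proof.* Number all nodes consecutively as $z_0,z_1,\dots$. Suppose the method has just chosen $z_i$, where $i=nm+r$ and $0\leqslant r<m$, and that $e_j,e_j^*$ are fixed for $j<i$. Put

$$E=\operatorname{span}\{x_1,\dots,x_n,z_0,\dots,z_i,e_0,\dots,e_{i-1}\},\qquad W=\bigcap_{j<i}\ker e_j^*.$$

The Krein-Krasnosel'skii-Milman lemma [20, Section 2.c] states that if $E$ is finite-dimensional and $\dim W>\dim E$, then some unit vector of $W$ has distance $1$ from $E$. Take this vector as $e_i$. The Hahn-Banach theorem gives a unit functional $e_i^*$ with $e_i^*(e_i)=1$ that vanishes on $E$.

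Call a continuation of this finite system a *completion* if all its further functionals vanish on $E$. Completions exist, by repeating the same argument. We claim that

$$w=-F'(z_i)^{-1}F(x_n)$$

is the same for every completion.

Fix one completion. We have $e_j^*(x_n)=0$ for $j\geqslant nm$. Hence only the blocks $k<n$ contribute to $F(x_n)$, and this vector lies in

$$L=\operatorname{span}\{x_n,e_0,\dots,e_i\}.$$

It does not depend on the completion, and $e_j^*(F(x_n))=0$ for $j>nm$.

Now apply the functionals $e_j^*$, $j>nm$, to the equation $F'(z_i)w=-F(x_n)$. This shows that the coordinates of $w$ satisfy (2.3) in every block $k\geqslant n$. Since $e_j^*(z_i)=0$ for $j\geqslant i$, Definition 2.3 gives $e_j^*(w)=0$ for $j>i$. The right-hand sides of the corresponding equations (2.3) vanish as well. Consequently $F'(z_i)w-w$ is a combination of $e_1,\dots,e_i$, and $w\in L$.

The vector $z_i$ and the vectors in $L$ have the same coordinates in every completion. So the same $w$ solves the linear system for every completion. That system has a unique solution by (2.1), which proves the claim.

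We return $w$ as the answer and continue. The final Auerbach system is a completion at every stage, so all answers are correct for the resulting operator. As $e_{nm}^*(x_n)=0$ and $\|e_{nm}^*\|=1$, the lemma follows. □

**Theorem 2.1.** *Let $X$ be an infinite-dimensional real Banach space, $m\geqslant1$ and $0<\alpha\leqslant\alpha_0$. For every method of Homeier type with $m$ solves there is a polynomial operator $F\in\mathcal S(\beta,\gamma)$ of degree $m+1$ such that*

$$\gamma\|x_n-x^*\|\geqslant\Big(\frac{\alpha}{4m(m+1)}\Big)^{(m+1)^n}\qquad\text{for all }n\geqslant0. \tag{2.5}$$

*In particular, for this one operator no estimate $\|x_n-x^*\|\leqslant C\theta^{p^n}$ with $0<\theta<1$ and $p>m+1$ holds.*

*Proof.* For $\kappa>0$ define $P_1,\dots,P_m$ by

$$\xi_j-P_j=\sum_{l=0}^j\frac{(-\kappa\xi_0)^l}{l!}\,\xi_{j-l}+\frac{\kappa^j(-\xi_0)^{j+1}}{(j+1)!}. \tag{2.6}$$

Along any solution of

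$$\xi_0'=1,\qquad \xi_j'=\kappa\xi_{j-1},\quad 1\leqslant j\leqslant m, \tag{2.7}$$

the derivative of (2.6) telescopes to zero. Hence $w_j=\kappa\xi_{j-1}w_0$ solves (2.3). Since $P_j$ involves only $\xi_0,\dots,\xi_{j-1}$, it is the only solution with the given $w_0$, and the block is slow. For the same reason, the equations $\xi_j=P_j$ describe exactly the trajectory of (2.7) through the origin. They therefore imply

$$\xi_m=\kappa^m\xi_0^{m+1}/(m+1)!\,. \tag{2.8}$$

In block $k$ take $\kappa=\kappa_k=\gamma/(2^{k+1}m)$. For $l\geqslant1$, the part of degree $l+1$ of this block consists of at most $m$ monomials, with coefficients of modulus at most $\kappa_k^l$. For any Auerbach system, the associated symmetric multilinear map in (2.4) thus has norm at most $\sum_km\kappa_k^l\leqslant\gamma^l$. So $F\in\mathcal S(\beta,\gamma)$, and Lemma 2.1 applies.

Put $a_n=\gamma e^*_{nm}(x^*)$. From $F(x^*)=0$ and (2.8),

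$$a_0=\alpha,\qquad a_{n+1}=\frac{a_n^{m+1}}{(m+1)!\,(2^{n+1}m)^m}.$$

Using $(m+1)!\leqslant(m+1)^m$, we obtain

$$\begin{aligned}\frac{\log a_n}{(m+1)^n}&\geqslant\log\alpha-\sum_{k\geqslant1}\frac{m\log\big(m(m+1)\big)+mk\log2}{(m+1)^k}\\&=\log\alpha-\log\big(m(m+1)\big)-\frac{m+1}m\log2,\end{aligned}$$

which gives (2.5). □

**Remark 2.1.** For $n\leqslant n_0$, the bound (2.5) holds whenever $\dim X>(3m+1)n_0$. Use only the first $n_0$ blocks, and choose the last vector $e_{n_0m}$ as soon as $x_{n_0}$ is known. At every stage $\dim E\leqslant(2m+1)n_0$ and $\operatorname{codim}W\leqslant mn_0$, so the construction goes through.

We next determine the constant for $m=2$. The members of (1.2) with nodes $0$ and $\tau\ne0$ have the step

$$x_+=x+\Big(1-\frac1{2\tau}\Big)b-\frac1{2\tau}F'(x+\tau b)^{-1}F(x), \tag{2.9}$$

and $\tau=1$ gives (1.3).

**Lemma 2.2.** *Let $\gamma=1$, $F\in\mathcal S(\beta,1)$ and $\varepsilon=\|x-x^*\|\leqslant t^*$. For sufficiently small $\alpha$ the step (2.9) is well defined, and*

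$$x_+-x^*=2(\tau-1)\,G_2\big(b,G_2(b,b)\big)+\Big(\frac{3\tau}2-1\Big)G_3(b,b,b)+O(\varepsilon^4).$$

*Moreover, $\|b\|=\varepsilon+O(\varepsilon^2)$ and $\|G_2\|,\|G_3\|\leqslant1+O(\alpha)$. The constants and the threshold for $\alpha$ depend only on $\tau$.*

*Proof.* We have $t=\|x-x_0\|\leqslant4\alpha$. By (2.1),

$$\|G_k\|\leqslant(1-t)^{-k-1}/|g'(t)|\leqslant(1+O(\alpha))^{k-1},$$

uniformly in $k\geqslant 2$. The vector $u=x^*-x$ satisfies $u=G(u)$. Thus $b=u+O(\varepsilon^2)$, and repeated substitution gives

$$u=b+G_2(b,b)+2G_2\big(b,G_2(b,b)\big)+G_3(b,b,b)+O(\varepsilon^4).$$

The second answer is $(I-G'(\tau b))^{-1}b$. By the Neumann series it equals

$$b+2\tau G_2(b,b)+\tau^2\Big(4G_2\big(b,G_2(b,b)\big)+3G_3(b,b,b)\Big)+O(\varepsilon^4).$$

Inserting both expansions in (2.9) completes the proof. □

**Theorem 2.2.** *There are absolute constants $C,\alpha_1>0$ with the following properties.*

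1. *In every Banach space, if $\alpha\leqslant\alpha_1$ and $F\in\mathcal S(\beta,\gamma)$, then Homeier's method (1.3) is well defined and*
$$\gamma\|x_n-x^*\|\leqslant\sqrt2\,\Big(\frac{(1+C\alpha)\alpha}{\sqrt2}\Big)^{3^n},\qquad n\geqslant0.$$

2. *Let $X$ be an infinite-dimensional Hilbert space and $\alpha\leqslant\alpha_0$. For every method of Homeier type with two solves there is a cubic $F\in\mathcal S(\beta,\gamma)$ such that*
$$\gamma\|x_n-x^*\|\geqslant\sqrt2\,\Big(\frac{(1-\alpha^2)\alpha}{\sqrt2}\Big)^{3^n},\qquad n\geqslant0.$$

*Proof.* By scaling, assume $\gamma=1$.

For the first part, let $\varepsilon_n=\|x_n-x^*\|$. Lemma 2.2 with $\tau=1$ gives $\varepsilon_{n+1}\leqslant c^2\varepsilon_n^3$ whenever $\varepsilon_n\leqslant t^*$, where $c=(1+C'\alpha)/\sqrt2$ and $C'>0$ is absolute. For small $\alpha$ the errors decrease, so $c\varepsilon_n\leqslant(ct^*)^{3^n}$ for all $n$. Since $t^*=\alpha+O(\alpha^2)$, the estimate follows.

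For the second part, write $(t,y)$ for $(\xi_0,\xi_1)$ and take every block to be

$$P_1=t^2-\tfrac18y^2,\qquad P_2=\tfrac32ty-t^3. \tag{2.10}$$

When $y=0$, the equations (2.3) give

$$w_1=2tw_0,\qquad w_2=\tfrac32tw_1-3t^2w_0=0.$$

If also $t=0$, then $w_1=0$. So the block is slow.

The blocks use disjoint pairs of variables and have orthogonal outputs, and

$$\big(t^2-\tfrac18y^2\big)^2+\big(\tfrac32ty\big)^2=t^4+2t^2y^2+\tfrac1{64}y^4\leqslant(t^2+y^2)^2.$$

Hence the symmetric bilinear map $B$ of the quadratic part satisfies $\|B(x,x)\|\leqslant\|x\|^2$. For unit vectors $u,v$, polarisation gives

$$\|B(u,v)\|\leqslant\tfrac14\big(\|u+v\|^2+\|u-v\|^2\big)=1. \tag{2.11}$$

The trilinear map of the cubic part is a coordinatewise product, so its norm is also at most $1$. Thus $F\in\mathcal S(\beta,1)$, and Lemma 2.1 applies.

Let $a_n=e^*_{2n}(x^*)$ and $y=e^*_{2n+1}(x^*)$. Then $a_0=\alpha$, $|y|<1$ and $y(1+y/8)=a_n^2$. It follows that $a_n^2-a_n^4/8\leqslant y\leqslant a_n^2$. Since $a_{n+1}=\frac32a_ny-a_n^3$, induction gives $0<a_n\leqslant\alpha$ and

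$$\tfrac12a_n^3\geqslant a_{n+1}\geqslant\tfrac12\big(1-\tfrac38\alpha^2\big)a_n^3\geqslant d^2a_n^3,\qquad d=\frac{1-\alpha^2}{\sqrt2}.$$

Therefore $da_n\geqslant(d\alpha)^{3^n}$, and $1/d\geqslant\sqrt2$ completes the proof. □

For a single step, the constant $1/2$ is already optimal in low dimensions, in contrast with the order four available on the line.

**Theorem 2.3.** *Consider a method of Homeier type with two solves on a Hilbert space $X$. Suppose either that $\dim X\geqslant3$, or that $\dim X=2$ and the first node is $x_0$. Then some $F\in\mathcal S(\beta,\gamma)$ satisfies*

$$\gamma\|x_1-x^*\|\geqslant\tfrac12\alpha^3-C\alpha^5,$$

*where $C$ is an absolute constant.*

*Proof.* Let $\gamma=1$ and $x_0=0$. Choose orthonormal $e_1,e_2$ orthogonal to the first node, and denote the corresponding coordinates by $t,y$. For $|\lambda|,|\mu|\leqslant1$ put

$$F_\pm(x)=x-\beta e_1-(t^2-y^2)e_2\mp(2\lambda ty+\mu t^3)e_1.$$

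Since $(t^2-y^2)^2+4\lambda^2t^2y^2\leqslant(t^2+y^2)^2$, the argument of (2.11) shows that $F_\pm\in\mathcal S(\beta,1)$.

The first answer is $\beta e_1$, whatever $\lambda$, $\mu$ and the sign of $e_2$ may be. So the second node is determined. Let $(t,y)$ now denote its coordinates, and choose the sign of $e_2$ so that $y\leqslant0$. Substitution shows that both operators give the second answer

$$\beta e_1+\frac{2t\beta}{1+2y}\,e_2,$$

provided that

$$2\lambda D+3\mu t^2=0,\qquad D=y+\frac{2t^2}{1+2y}. \tag{2.12}$$

As $|t|,|y|<r_0<0.3$, we have $4t^2<1+2y$, and hence

$$D-2t^2=y\Big(1-\frac{4t^2}{1+2y}\Big)\leqslant0.$$

If $D>0$, take $\lambda=3/4$ and $\mu=-D/(2t^2)\in[-1,0)$. If $D\leqslant0$, then (2.12) has a solution with $\lambda,\mu\geqslant0$ and $\max\{\lambda,\mu\}=1$. In both cases $2\lambda+\mu\geqslant1/2$.

The zeros of $F_\pm$ have norm at most $2\beta$. Successive substitution shows that their second coordinates are $\beta^2+O(\beta^4)$ and their first coordinates are

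$$\beta\pm(2\lambda+\mu)\beta^3+O(\beta^5).$$

The method returns the same $x_1$ for both operators, so one of the two errors is at least half the distance between the zeros. □

We now show that (1.4) attains the order in Theorem 2.1. For $0\leqslant t<t^*$, the scalar counterpart of (2.2) is

$$u-\frac{g(t+u)}{g'(t)}=\eta+\varphi(u),\qquad \eta=\frac{g(t)}{|g'(t)|},\qquad \varphi(u)=\sum_{k\geqslant2}\varphi_ku^k,$$

where $\varphi_k=g^{(k)}(t)/(k!\,|g'(t)|)>0$. With $\rho=r_0-t$ we have $\varphi'(\rho)=1$. Define

$$\eta_c=\rho-\varphi(\rho)=\frac{g(t)+\delta}{|g'(t)|},\qquad Q(t)=\frac{\eta}{\eta_c}=\frac{g(t)}{g(t)+\delta}. \tag{2.13}$$

We say that $t$ *majorises* $x$ if $\|x-x_0\|\leqslant t$, $\|b\|\leqslant\eta$ and $\|G_k\|\leqslant\varphi_k$ for all $k\geqslant2$. By Definition 2.1, $0$ majorises $x_0$.

**Lemma 2.3.** *Let $F\in\mathcal S(\beta,\gamma)$, let $t\in[0,t^*)$ majorise $x$, and let $N\geqslant m$ be an integer. Then one step of (1.4) with parameter $N$ is well defined for $F$ at $x$ and for $g$ at $t$. The results $x_+$ and $t_+$ satisfy*

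$$t+\eta\leqslant t_+<t^*,\qquad \|x_+-x\|\leqslant t_+-t,$$

*and $t_+$ majorises $x_+$.*

*Proof.* Let $T$ range over the finite ordered rooted trees in which every vertex other than a leaf has at least two children. Write $|T|$ for the number of leaves and $\bullet$ for the one-vertex tree. Put $G_\bullet=b$ and $\varphi_\bullet=1$. If the root of $T$ has subtrees $T_1,\dots,T_k$, put

$$G_T=G_k(G_{T_1},\dots,G_{T_k}),\qquad \varphi_T=\varphi_k\varphi_{T_1}\cdots\varphi_{T_k}.$$

Then $\|G_T\|\leqslant\varphi_T\eta^{|T|}$.

The partial sums of $U(s)=\sum_T\varphi_Ts^{|T|}$ over trees of bounded height are the iterates of $u\mapsto s+\varphi(u)$ starting at $0$. So for $0\leqslant s\leqslant\eta_c$, the sum $U(s)$ is the least nonnegative fixed point of this map. In particular,

$$U(\eta)=t^*-t,\qquad U(\eta_c)=\rho. \tag{2.14}$$

Since $\rho$ is smaller than the radius of convergence of $\varphi$, the rearrangements below are justified by absolute convergence.

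Give the leaves of $T$ independent labels, uniformly distributed on $\{1,\dots,N\}$. Call the labelling *admissible* if, for every vertex, the largest label in the subtree rooted there occurs exactly once in that subtree. For $0\leqslant i\leqslant N$, let $p_T(i)$ be the probability that the labelling is admissible and all labels are at most $i$. Then $p_T(0)=0$ and $\Delta p_\bullet(i)=1/N$. For $T\neq\bullet$, distinguishing the subtree that contains the largest label $i+1$ gives

$$\Delta p_T(i)=\sum_{l=1}^k\Delta p_{T_l}(i)\prod_{j\ne l}p_{T_j}(i).$$

Hence the vectors $u_i=\sum_Tp_T(i)G_T$ satisfy

$$u_0=0,\qquad \Delta u_i=b/N+G'(u_i)\Delta u_i.$$

Equivalently, $F'(x+u_i)\Delta u_i=-F(x)/N$. As $p_T(i)\leqslant i/N$, we have $\|u_i\|<t^*-t$ for $i<m$, so these derivatives are invertible by (2.1). The step is therefore well defined, with $z_i=x+u_i$.

Let $A_j(T)$ be the number of admissible labellings whose set of labels is exactly $\{1,\dots,j\}$. Admissibility depends only on the relative order of the labels, so

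$$p_T(i)=N^{-|T|}\sum_j\binom ijA_j(T),\qquad \Delta^jp_T(0)=N^{-|T|}A_j(T).$$

Consequently

$$x_+-x=\sum_Tc_TG_T,\qquad c_T=N^{-|T|}\sum_{j\leqslant m}\binom NjA_j(T).$$

Thus $c_T$ is the probability that the labelling is admissible and uses at most $m$ distinct labels. This property passes to the subtrees $T_l$, whose labellings are independent. It holds whenever $|T|\leqslant m$ and all labels are different. Therefore

$$c_\bullet=1,\qquad 0\leqslant c_T\leqslant\prod_lc_{T_l}\leqslant1,\qquad 1-c_T\leqslant\frac{m(m-1)}{2N}\ \text{ if }|T|\leqslant m. \tag{2.15}$$

The same calculation for $g$ gives $t_+-t=V(\eta)$, where $V(s)=\sum_Tc_T\varphi_Ts^{|T|}$. Hence $\|x_+-x\|\leqslant t_+-t$. Also $\eta\leqslant V(\eta)<U(\eta)$, because $c_\bullet=1$ and $c_T<1$ for the tree with two leaves.

It remains to check that $t_+$ majorises $x_+$. With $u_+=x_+-x$,

$$-F'(x)^{-1}F(x_+)=G(u_+)-u_+=\sum_{T\ne\bullet}\Big(\prod_lc_{T_l}-c_T\Big)G_T.$$

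The coefficients are nonnegative by (2.15). So the norm of this vector is at most $R(\eta)=g(t_+)/|g'(t)|$, where

$$R(s)=s+\varphi(V(s))-V(s)=\sum_{T\ne\bullet}\Big(\prod_lc_{T_l}-c_T\Big)\varphi_Ts^{|T|}. \tag{2.16}$$

Termwise differentiation of (2.2) and the Banach lemma give

$$\|F'(x)^{-1}F^{(k)}(x_+)\|\leqslant\frac{g^{(k)}(t_+)}{|g'(t)|}\quad(k\geqslant2),$$

$$\|F'(x_+)^{-1}F'(x)\|\leqslant\frac1{1-\varphi'(t_+-t)}=\frac{|g'(t)|}{|g'(t_+)|}.$$

Multiplying the bounds on the residual and the derivatives by the last inequality gives the required bounds at $x_+$. □

**Lemma 2.4.** *In Lemma 2.3, suppose that $Q(t)\leqslant\theta<1$ and $N\geqslant m^3/\big((1-\theta)\theta^{m-1}\big)$. Then $Q(t_+)\leqslant\theta^{m+1}$.*

*Proof.* Write (2.16) as $R(s)=\sum_{j\geqslant2}R_js^j$, where $R_j\geqslant0$. For $0\leqslant s<\eta_c$ we have $V(s)\leqslant\rho$, so

$$R'(s)=1-\big(1-\varphi'(V(s))\big)V'(s)\leqslant1.$$

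Letting $s\to\eta_c$ gives $\sum_jjR_j\eta_c^j\leqslant\eta_c$. Since $\eta\leqslant\theta\eta_c$,

$$\sum_{j>m}R_j\eta^j\leqslant\frac{\theta^{m+1}\eta_c}{m+1}.$$

Next, $2\varphi(\rho)\leqslant\rho\varphi'(\rho)=\rho$, so $U(\eta_c)-\eta_c=\varphi(\rho)\leqslant\eta_c$. By (2.15), the assumption on $N$ and the inequality $(m-1)(m+1)^2\leqslant2m^3$,

$$\sum_{2\leqslant j\leqslant m}R_j\eta^j\leqslant\frac{m(m-1)}{2N}\,\theta^2\eta_c\leqslant\frac{m(1-\theta)}{(m+1)^2}\,\theta^{m+1}\eta_c.$$

Let $\sigma=1+\theta+\dots+\theta^m$. As $m+1-\sigma\geqslant m(1-\theta)$, we have

$$\frac1{m+1}+\frac{m(1-\theta)}{(m+1)^2}\leqslant\frac1\sigma.$$

Thus $R(\eta)\leqslant\theta^{m+1}\eta_c/\sigma$. From (2.13),

$$\frac{g(t_+)}\delta=\frac{R(\eta)}{\eta_c-\eta}\leqslant\frac{\theta^{m+1}}{\sigma(1-\theta)}=\frac{\theta^{m+1}}{1-\theta^{m+1}},$$

which is equivalent to the assertion. □

**Theorem 2.4.** *Let $X,Y$ be Banach spaces, $F\in\mathcal S(\beta,\gamma)$ and $\alpha\leqslant\alpha_0$. For any integers $N_n\geqslant m$, the iteration (1.4) is well defined, remains in $S(x_0,t^*)$ and converges to $x^*$. The sequence $\{t_n\}$ obtained by applying it to $g$ from $t_0=0$ increases to $t^*$, and*

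$$\|x_n-x^*\|\leqslant t^*-t_n.$$

*If moreover $q=\alpha/\alpha_0<1$ and*

$$N_n\geqslant\frac{m^3}{1-q}\,q^{-(m-1)(m+1)^n}\qquad\text{for all }n, \tag{2.17}$$

*then*

$$\gamma\|x_n-x^*\|\leqslant\Big(1-\frac1{\sqrt2}\Big)\Big(\frac{\alpha}{3-2\sqrt2}\Big)^{(m+1)^n},\qquad n\geqslant0. \tag{2.18}$$

*Proof.* By Lemma 2.3 and induction, $t_n<t^*$ majorises $x_n$, and $\|x_{n+1}-x_n\|\leqslant t_{n+1}-t_n$. Since

$$t_{n+1}-t_n\geqslant g(t_n)/|g'(t_n)|\geqslant g(t_n),$$

the sequence $\{t_n\}$ increases to $t^*$. Hence $\{x_n\}$ converges in $\overline{S(x_0,t^*)}$, and $x_n$ lies within $t^*-t_n$ of the limit. The derivatives $F'(x_n)$ are bounded and $\|F'(x_n)^{-1}F(x_n)\|\leqslant t_{n+1}-t_n\to0$. So the limit is a zero of $F$, and it equals $x^*$.

Now assume (2.17). We have $Q(0)=q$. Lemma 2.4, applied with $\theta=q^{(m+1)^n}\leqslant q$, gives $Q(t_n)\leqslant q^{(m+1)^n}$ by induction. Finally, $U$ has nonnegative coefficients and no constant term. Thus (2.14) at $t=t_n$ yields

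$$t^*-t_n=U(\eta)\leqslant Q(t_n)U(\eta_c)\leqslant Q(t_n)\,r_0,$$

which proves (2.18). □

The restriction on $\alpha$ cannot be relaxed, because $g$ has no zero in $(-1/\gamma,1/\gamma)$ when $\alpha>\alpha_0$.

## 3. Numerical Examples

**Example 3.1.** Let $X=\mathbb R^3$ with the $\ell^1$ norm, $x_0=0$ and

$$F_\pm(t,y,w)=\Big(t-\beta,\ y-t^2,\ w\mp\big(\tfrac32ty-t^3\big)\Big).$$

Both operators belong to $\mathcal S(\beta,1)$; in this norm the term $y^2/8$ of (2.10) is not needed. Their zeros are $(\beta,\beta^2,\pm\beta^3/2)$. At every node $(t,0,0)$, both give the answer $\beta(1,2t,0)$. So no number of solves on the Newton line can distinguish them. Homeier's method returns $x_1=(\beta,\beta^2,0)$, which is exactly the midpoint of the two zeros.

**Example 3.2.** Let $X=\mathbb R$, $x_0=0$ and $F=g$, with $\gamma=1$ and $\beta=4/45$. Then $x^*=t^*=1/10$ and $g'(\beta)=-1337/1681$. Homeier's method gives

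$$t_1=\frac2{45}\Big(1+\frac{1681}{1337}\Big)=\frac{2012}{20055}\approx0.100324>t^*.$$

So $t^*-t_1$ is negative and cannot bound the error, contrary to Lemma 2.1 and the estimate in Theorem 2.1 of Ref. [7].

For (1.4) with $m=2$ we have $q\approx0.5181$, and $N_0=36$ satisfies (2.17). We obtain

$$t_1=\frac4{45}\Big(1+\frac{35}2\cdot\frac{809}{162407}\Big)\approx0.096638<t^*.$$

The error is about $3.4\times10^{-3}$, and the bound (2.18) is about $4.1\times10^{-2}$. Here Homeier's step is the more accurate one, while (1.4) keeps the majorising property.

**Example 3.3.** Let $F_\pm(x)=x-\beta-x^2\mp x^3$ on $\mathbb R$, with $x_0=0$. By Lemma 2.2, the larger of the two errors after the step (2.9) is $K(\tau)\beta^3+O(\beta^4)$, where

$$K(\tau)=2|\tau-1|+\Big|\frac{3\tau}2-1\Big|.$$

The same lemma shows that this is the worst case in $\mathcal S(\beta,1)$ to leading order. The function $K$ reaches the lower bound $1/2$ of Theorem 2.3 only at $\tau=1$ (cf. Table 1).

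Table 1: Worst-case error constants of the step (2.9).

| $\tau$ | $1/2$ (midpoint) | $2/3$ | $1$ (Homeier) | $3/2$ |
|---|---|---|---|---|
| $K(\tau)$ | $5/4$ | $2/3$ | $1/2$ | $9/4$ |

## 4. Conclusion

Under Smale's condition with $\alpha<3-2\sqrt2$, the maximal order of a method of Homeier type with $m$ solves is $m+1$ in every infinite-dimensional real Banach space. With two solves in infinite-dimensional Hilbert space, Homeier's method also has the best worst-case constant as $\alpha\to0$.

The lower bounds do not cover methods that apply a Jacobian or its inverse to other vectors. We also have not determined the maximal order for large $m$ in a fixed finite dimension. Finally, (1.4) forms high differences of nearly equal vectors, so its use in floating-point arithmetic would require extra precision.

## References

[1] L. Kantorovich, *On Newton's method* (in Russian), Tr. Mat. Inst. Steklov. **28**, 104-144 (1949).

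[2] S. Smale, *Newton's method estimates from data at one point*, in *The Merging of Disciplines*, R. Ewing, K. Gross and C. Martin (Eds.), pp. 185-196, Springer (1986).

[3] X.H. Wang and D.F. Han, *On dominating sequence method in the point estimate and Smale theorem*, Sci. China Ser. A **33**, 135-144 (1990).

[4] X.H. Wang, *Convergence of Newton's method and inverse function theorem in Banach space*, Math. Comp. **68**, 169-186 (1999).

[5] H.H.H. Homeier, *On Newton-type methods with cubic convergence*, J. Comput. Appl. Math. **176**, 425-432 (2005).

[6] M. Frontini and E. Sormani, *Third-order methods from quadrature formulae for solving systems of nonlinear equations*, Appl. Math. Comput. **149**, 771-782 (2004).

[7] R.-F. Lin, Q.-B. Wu, M.-H. Chen, L. Liu and P.-F. Dai, *Semilocal convergence theorem for a Newton-like method*, East Asian J. Appl. Math. **7**, 482-494 (2017).

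[8] I.K. Argyros, *On the semilocal convergence of a fast two-step Newton method*, Rev. Colombiana Mat. **42**, 15-24 (2008).

[9] P. Jarratt, *Some fourth order multipoint iterative methods for solving equations*, Math. Comp. **20**, 434-437 (1966).

[10] R.P. Brent, *Some high-order zero-finding methods using almost orthogonal polynomials*, J. Austral. Math. Soc. Ser. B **19**, 1-29 (1975).

[11] C. Suzuki, *General theory of Sand-RK methods for nonlinear equations* (in Japanese), RIMS Kôkyûroku, No. 2005, Kyoto University.

[12] J.C. Butcher, *On the attainable order of Runge-Kutta methods*, Math. Comp. **19**, 408-417 (1965).

[13] R.A. Castro Marín, *Proof of the Cordero-Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations*, arXiv:2611.08801 (2026).

[14] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley (1983).

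[15] U. Jang and E.K. Ryu, *Higher-order derivatives do not accelerate the computation of fixed points*, arXiv:2607.05947 (2026).

[16] C.W. Gear and I.G. Kevrekidis, *Projective methods for stiff differential equations: problems with gaps in their eigenvalue spectrum*, SIAM J. Sci. Comput. **24**, 1091-1106 (2003).

[17] E.B. Shanks, *Solutions of differential equations by evaluations of functions*, Math. Comp. **20**, 21-38 (1966).

[18] X.H. Wang, *Convergence of iterations of Euler family under weak condition*, Sci. China Ser. A **43**, 958-962 (2000).

[19] C. Pivoteau, B. Salvy and M. Soria, *Algorithms for combinatorial structures: well-founded systems and Newton iterations*, J. Combin. Theory Ser. A **119**, 1711-1773 (2012).

[20] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces I*, Springer (1977).
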